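\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\supp}{\texttt{supp}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{How Good is Estimate Exchange? Sharp Thresholds for\\ Distributed Hard Thresholding Pursuit}
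\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In distributed hard thresholding pursuit (DHTP), the nodes of a network learn an $s$-sparse signal in $\mathbb{R}^N$ by exchanging only $s$-sparse estimates. The existing guarantee assumes a restricted isometry condition under which every node could recover the signal alone, so it cannot show what the exchange achieves. We determine this for Gaussian matrices, when $N/s$ is large and the link weights are small. Although the nodes reuse their data, their errors follow an explicit recursion, simultaneously for all signals. On every doubly stochastic network in this regime, $(2+\epsilon)s\log(N/s)$ measurements per node give exact recovery of all signals. With $(2-\epsilon)s\log(N/s)$ measurements per node, DHTP fails forever on signals with equal magnitudes, whatever the topology. We also find the exact error for every continuous amplitude distribution, and show that among unequal nodes recovery spreads as a threshold cascade. Finally, we exhibit regimes in which DHTP outperforms its data-exchanging counterpart, and in which it gives a guarantee that no standalone decoder can give.
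\end{abstract}

\section{Introduction}

Learning a sparse signal from measurements spread over a network is a basic task in sensor networks, spectrum sensing and federated learning. Let $L$ nodes observe a signal $\x\in\mathbb{R}^N$ with at most $s$ nonzero entries through
\begin{equation}
\y_l=\A_l\x+\e_l,\qquad \A_l\in\mathbb{R}^{M_l\times N}.
\end{equation}
The links are described by a right stochastic matrix $\bH$, whose entry $h_{lr}$ is the weight that node $l$ gives to node $r$. In distributed hard thresholding pursuit (DHTP), due to Chouvardas et al.\ \cite{Chouvardas}, each node performs one step of hard thresholding pursuit (HTP) \cite{Foucart} on its own data. It then averages the resulting sparse estimate with those of its neighbors. Nothing else is transmitted.

Zaki, Mitra, Rasmussen and Chatterjee \cite{Zaki} argued that this limited exchange is a good strategy. In their simulations DHTP beats standalone HTP, and also the algorithm DiHaT of \cite{Chouvardas}, which additionally averages the $\y_l$ and $\A_l$. Their theorem requires each $\A_l$ to have the restricted isometry property (RIP) with $\delta_{3s}<1/3$. Under that condition HTP already succeeds at every node without communication \cite{Foucart}. Thus the theory does not say whether cooperation helps, by how much, or how the answer depends on the network. This article answers these questions for Gaussian matrices and networks with small weights.

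\subsection{Literature survey}

Convergence guarantees for distributed greedy methods \cite{Zaki,NGP,DIPP,DiFIGHT} and their federated relatives \cite{FedHT,FedGradMP} are sufficient conditions on the restricted isometry or convexity constants of individual nodes. A condition on the pooled matrix suffices if gradients are summed over the network \cite{Patterson}. Voting schemes can find the support when individual nodes cannot, given sufficiently many nodes \cite{Amiraz,Fonseca}. Lower bounds for general protocols appear in \cite{Braverman}. None of these works locates the phase transition of an algorithm that averages sparse estimates.

For a single Gaussian matrix and small $s/N$, basis pursuit needs about $2s\log(N/s)$ measurements to recover a fixed signal. The Donoho--Tanner bound for recovering all signals is larger by the factor $e$ \cite{DT}. For hard thresholding algorithms, lower bounds on the phase transition are given in \cite{BCTT,CT} and empirical curves in \cite{MD}. An exact analysis is difficult because the iterates depend on the matrix. This dependence is usually removed by drawing fresh samples at each iteration \cite{CPT}, or by the Onsager correction of approximate message passing. Closest to our work is Takeuchi's state evolution for message passing with sublinear sparsity \cite{Takeuchi}. It concerns one node, a signal independent of the matrix, and a fixed number of iterations. Its fixed-point equation has the same form as that of our Theorem~\ref{thm:se}.

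We show that in DHTP the network itself removes the dependence, because a sparse estimate can overfit the matrices of only boundedly many nodes. The counting behind this statement resembles median-of-means arguments \cite{LM}, and we combine it with a variant of Maurey's sampling method \cite{Pisier}. The cascade that emerges is the threshold model of Granovetter \cite{Granovetter}, and its blocking sets are Morris's cohesive sets \cite{Morris}. Recovery that spreads from a well-measured seed is also known from spatial coupling \cite{Krzakala}.

\subsection{Contributions}
We analyze DHTP without modification.
\begin{enumerate}
\item We derive an explicit error recursion that holds for all signals at once (Theorem~\ref{thm:rec}).
\item We prove that the threshold for recovering all signals is exactly $2s\log(N/s)$ measurements per node (Theorem~\ref{thm:sharp}). No spectral gap is assumed, and both directions hold for unlimited numbers of iterations.
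\item We compute the error for every continuous amplitude distribution (Theorem~\ref{thm:se}), and characterize recovery of flat signals when the $M_l$ differ (Theorem~\ref{thm:cascade}).
\item We separate DHTP from HTP, from DiHaT, and from all standalone decoders (Theorem~\ref{thm:sep}).
\end{enumerate}

\subsection{Notation}
We write $\supp(\z,s)$ for the indices of the $s$ largest magnitudes of $\z$, with ties broken arbitrarily, and $\T=\supp(\x,s)$. The vector $\z_J$ agrees with $\z$ on $J$ and vanishes elsewhere; we drop the zeros when convenient. The matrix $\A_J$ consists of the columns $\ba_j$, $j\in J$. We use $\|\cdot\|$ for the Euclidean and operator norms, $\dag$ for the pseudo-inverse, and $t_+=\max(t,0)$. Logarithms are natural. The smallest nonzero magnitude in $\x$ is $x_{\min}$. A signal is \emph{flat} if it has $s$ nonzero entries, all equal to $\pm1/\sqrt s$. The abbreviation w.h.p.\ means with probability tending to one.

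\section{DHTP Algorithm and Theoretical Analysis}

\begin{algorithm}[h]
\caption{DHTP at node $l$, started from $\hat\x_{l,0}=\mathbf 0$: iteration $k\ge1$}\label{alg}
\begin{algorithmic}[1]
\State $\bu_{l,k}\gets\hat\x_{l,k-1}+\A_l^\top(\y_l-\A_l\hat\x_{l,k-1})$; \quad $\tilde\T_{l,k}\gets\supp(\bu_{l,k},s)$
\State $\tilde\x_{l,k}\gets$ the minimizer of $\|\y_l-\A_l\z\|$ over $\z$ supported on $\tilde\T_{l,k}$
\State $\check\x_{l,k}\gets\sum_r h_{lr}\tilde\x_{r,k}$
\State $\hat\T_{l,k}\gets\supp(\check\x_{l,k},s)$; \quad $\hat\x_{l,k}\gets(\check\x_{l,k})_{\hat\T_{l,k}}$
\end{algorithmic}
\end{algorithm}

DHTP is shown in Algorithm~\ref{alg}. Define $m$, $\alpha_l>0$ and $h$ by
\[
m=s\log(N/s),\qquad M_l=2\alpha_l^2m,\qquad h=\max_{l,r}h_{lr}.
\]
We consider a sequence of problems under two standing assumptions.

\begin{assumption}
The entries of $\A_l$ are $\mathcal N(0,1/M_l)$ and those of $\e_l$ are $\mathcal N(0,\sigma^2/M_l)$, all independent. The noise level $\sigma\ge0$ is fixed.
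\end{assumption}

\begin{assumption}\label{as:regime}
We have $N/s\to\infty$, $h\to0$ and $\log L=o(m)$. All $\alpha_l$ are at least a fixed $\alpha_0>0$.
\end{assumption}

No rates of convergence are imposed. Hence, for any prescribed tolerance, a sufficiently small constant $h$ and a sufficiently large constant $N/s$ suffice. In particular the results apply to networks of large constant degree.

We first describe an ideal step. Put
\[
\bd_{l,k}=\x-\hat\x_{l,k},\qquad \rho_{l,k}=(\|\bd_{l,k}\|^2+\sigma^2)^{1/2},\qquad \rho_0=(\|\x\|^2+\sigma^2)^{1/2}.
\]
Consider node $r$ at iteration $k$, and abbreviate $\bd=\bd_{r,k-1}$, $\rho=\rho_{r,k-1}$ and $\alpha=\alpha_r$. Its \emph{threshold} is $\theta=\rho/(\alpha\sqrt s)$. A set $J$ with $|J|\le s$ is \emph{$\Delta$-admissible} if
\[
\sum_{j\in J}(\theta-|x_j|)_+^2+\sum_{j\notin J}(|x_j|-\theta)_+^2\le\Delta^2 .
\]
Thus $J$ is essentially the set of entries of $\x$ above the threshold. Define
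\begin{equation}\label{eq:psi}
\bpsi_r(J)=\x_{J^c}+\eta\,\bd_J,\qquad
\eta=\frac{\phi\,(\langle\x_{J^c},\bd_{J^c}\rangle+\sigma^2)}{\rho^2+\phi\,(\|\bd_{J^c}\|^2+\sigma^2)},\qquad
\phi=\frac{s-|J|}{\alpha^2s},
\end{equation}
with $\eta=0$ if $\rho=0$. The first term of $\bpsi_r$ is the missed part of the signal. The second is the least-squares bias caused by the $s-|J|$ false indices that fill the support. Let $\Delta_{l,k}$ be the least $\Delta$ for which there are $\Delta$-admissible sets $J_r$ with
\begin{equation}\label{eq:law}
\Big\|\Big(\x-\check\x_{l,k}-\sum_rh_{lr}\bpsi_r(J_r)\Big)_{\T\cup\hat\T_{l,k}}\Big\|\le\Delta .
\end{equation}
Coordinates outside $\T\cup\hat\T_{l,k}$ do not contribute to the error $\bd_{l,k}$.

\begin{theorem}[Error recursion]\label{thm:rec}
Fix $\epsilon>0$ and $k_0\ge1$. W.h.p.\ the following hold for all $s$-sparse $\x$.
\begin{enumerate}
\item[(a)] $\Delta_{l,k}\le\epsilon\rho_0$ for all $l$ and all $1\le k\le k_0$.
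\item[(b)] If $\bH$ is doubly stochastic, then $\sum_l\Delta_{l,k}^2\le\epsilon^2\sum_l\rho_{l,k-2}^2$ for all $k\ge2$.
\end{enumerate}
\end{theorem}

The matrices do not appear in \eqref{eq:psi}, although $\x$ may be chosen after seeing them. The error in (b) is relative, which allows us to follow the algorithm all the way to exact recovery.

\begin{theorem}[Sharp threshold]\label{thm:sharp}
Fix $\epsilon\in(0,1)$.
\begin{enumerate}
\item[(a)] Let $M_l\ge(2+\epsilon)s\log(N/s)$ for all $l$, and let $\bH$ be doubly stochastic. There are constants $c_\epsilon<1$ and $C_\epsilon$ such that w.h.p., for all $s$-sparse $\x$ and all $k$,
\[
\Big(\frac1L\sum_l\|\x-\hat\x_{l,k}\|^2\Big)^{1/2}\le4c_\epsilon^k\|\x\|+C_\epsilon\sigma .
\]
If $\sigma=0$, every node holds $\x$ exactly after $O_\epsilon(\log(L\|\x\|/x_{\min}))$ iterations. If $\bH$ is only right stochastic, the displayed bound holds for each node's error, up to any fixed number of iterations.
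\item[(b)] Let $M_l\le(2-\epsilon)s\log(N/s)$ for all $l$, and let $\bH$ be right stochastic. Then $\sup\|\hat\x_{l,k}\|\to0$ in probability, where the supremum is over all flat $\x$, all $l$ and all $k$.
\end{enumerate}
\end{theorem}

For a numerical comparison, keep $s$ fixed. The largest restricted eigenvalue $\lambda$ of order $n$ asymptotically solves $\lambda-1-\log\lambda=2n\log N/M_l$ \cite{Dong}. So the condition of \cite{Zaki} needs about $131\,s\log N$ measurements per node. Near the threshold of Theorem~\ref{thm:sharp}, even $\delta_s$ exceeds one.

Signals with varying magnitudes are easier to recover. Let $X>0$ have a continuous distribution function and $\mathbb EX^2=1$. Put
\[
G(t)=\mathbb E[X^2\mathbf 1\{X\le t\}],\qquad\kappa=\sup_{t>0}G(t)/t^2 .
\]
Given $\alpha>0$, start from $D_0=1$ and define, with $0/0=0$,
\begin{gather}
t_k=\frac{\sqrt{D_k+\sigma^2}}{\alpha},\qquad \phi_k=\frac{\mathbb P(X\le t_k)}{\alpha^2},\qquad
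\eta_k=\frac{\phi_k(G(t_k)+\sigma^2)}{D_k+\sigma^2+\phi_k(G(t_k)+\sigma^2)},\nonumber\\
D_{k+1}=G(t_k)+\eta_k^2\,(D_k-G(t_k)).\label{eq:se}
\end{gather}

\begin{theorem}[Exact error]\label{thm:se}
Let $\bH$ be right stochastic and $\max_l|\alpha_l-\alpha|\to0$. Let $\|\x\|=1$, and let the empirical distribution of $\sqrt s|x_j|$, $j\in\T$, converge to the law of $X$. For each fixed $k$,
\[
\max_l\big|\,\|\x-\hat\x_{l,k}\|^2-D_k\big|\to0\quad\text{in probability}.
\]
Moreover $D_k\downarrow G(t_*)$, where $t_*$ is the largest solution of $\alpha^2t^2=G(t)+\sigma^2$. If $\sigma=0$ and $\alpha^2>\kappa$, then w.h.p.\ all nodes reach $\x$ in finitely many iterations. If $\alpha^2<\kappa$, then $G(t_*)>0$.
\end{theorem}

For the Gaussian amplitudes used in \cite{Zaki}, $\kappa\approx0.214$, so the threshold is about $0.428\,s\log(N/s)$ measurements per node.

The topology matters once the nodes are unequal. Let $\U_0$ be the set of all nodes, and define
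\begin{equation}\label{eq:cascade}
w_{l,k}=\sum_{r\in\U_k}h_{lr},\qquad \U_{k+1}=\{l:\ w_{l,k}^2+\sigma^2>\alpha_l^2\}.
\end{equation}
Here $\U_k$ represents the nodes whose $k$th local step fails. We exclude borderline cases by a \emph{margin condition}: for some fixed $\gamma>0$,
\begin{equation}\label{eq:margin}
\big|(w_{l,k}^2+\sigma^2)^{1/2}/\alpha_l-1\big|\ge\gamma\quad\text{for all }l,k .
\end{equation}

\begin{theorem}[Cascade]\label{thm:cascade}
Let $\bH$ be right stochastic and assume \eqref{eq:margin}. Then
\[
\sup_{\x\text{ flat}}\ \sup_{l,k}\ \|\hat\x_{l,k}-(1-w_{l,k})\x\|\to0\quad\text{in probability}.
\]
For $\sigma=0$, w.h.p.\ all nodes reach a flat signal exactly if and only if every nonempty set $\U$ of nodes contains a node $l$ with
\begin{equation}\label{eq:cut}
M_l\ge2s\log(N/s)\Big(\sum_{r\in\U}h_{lr}\Big)^2 .
\end{equation}
\end{theorem}

Taking $\U$ to be all nodes shows that some node must have $2s\log(N/s)$ measurements. The others may have far fewer, to an extent that depends on the weights.

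\begin{corollary}\label{cor}
Let $\sigma=0$. If $\bH$ is symmetric, condition \eqref{eq:cut} forces $\frac1L\sum_lM_l\ge\frac12s\log(N/s)$, and the constant $\frac12$ is best possible. Without symmetry, DHTP can recover all flat signals with an average of $\epsilon s\log(N/s)$ measurements per node, for any $\epsilon>0$.
\end{corollary}

\subsection{Comparison with HTP, DiHaT and standalone decoders}

HTP is Algorithm~\ref{alg} with one node. DiHaT begins each iteration by replacing $(\A_l,\y_l)$ with $\sum_rh_{lr}(\A_r,\y_r)$. Let $\phi_*\approx0.7245$ be the positive root of $\phi^4+\phi=1$.

\begin{theorem}[Gain from the exchange]\label{thm:sep}
Let all $M_l$ be equal, with $\alpha_l\to\alpha$.
\begin{enumerate}
\item[(a)] Let $\sigma=0$ and $1<\alpha^2<1/\phi_*$. For every sufficiently large fixed $s$ there is a deterministic signal on which, w.h.p., HTP never selects more than one correct index. The same is true of DiHaT on the complete network with uniform weights.
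\item[(b)] Let $1+\sigma^2<\alpha^2<2\sigma^2-1$ and $\log s=o(\log N)$. One iteration of DHTP estimates all flat signals at all nodes with error tending to zero in probability. For any decoder that uses only $(\A_l,\y_l)$, the probability that its error is below $1/\sqrt2$ for all flat signals is at most $\frac12+o(1)$.
\end{enumerate}
\end{theorem}

In part (a), each node has between $2s\log N$ and about $2.76\,s\log N$ measurements. By Theorem~\ref{thm:sharp}, DHTP recovers all signals throughout this range. This proves, in one regime, the advantage over HTP and DiHaT that was observed in \cite{Zaki}. All proofs are in Section~\ref{sec:proofs}.

\section{Conclusion}

Estimate exchange prevents the nodes from overfitting their own matrices. As a result, DHTP recovers all signals with as many measurements per node as basis pursuit needs for one fixed signal. However, DHTP does not pool measurements: if all nodes are below that threshold, it fails on flat signals. This converse concerns the estimates of DHTP and does not limit other rules, such as voting. Our analysis needs large $N/s$ and small weights. The simulations in \cite{Zaki}, with about four nodes per neighborhood, lie outside that regime, and the exact threshold there remains open.

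\section{Details of Theoretical Proofs}\label{sec:proofs}

Unless stated otherwise, $C$ and the constants in $O(\cdot)$ depend only on $\alpha_0$. We omit node and iteration indices when discussing one local step. Write $\e=\sigma\ba_0$ with $\ba_0\sim\mathcal N(\mathbf 0,\I/M)$, and append $\ba_0$ to $\A$ as a column that is never selected. Put $\x^+=(\sigma,\x)$, $\bd^+=(\sigma,\bd)$ and $Q^+=Q\cup\{0\}$. Other vectors are extended by zero. Then
\[
\y=\A\x^+,\qquad\rho=\|\bd^+\|,\qquad u_j=\hat x_j+\langle\ba_j,\A\bd^+\rangle .
\]

\subsection{Useful Lemmas}

The first lemma gives crude bounds that hold at every node.

\begin{lemma}\label{lem:crude}
W.h.p., every node has $\|\A_F\|\le C$ for $|F|\le3s$, and $\A_F$ has smallest singular value at least $1/C$ for $|F|\le s$. On this event, for all $\x,l,k$,
\[
\|\x-\tilde\x_{l,k}\|\le C\rho_{l,k-1},\qquad \rho_{l,k}\le C\sum_rh_{lr}\rho_{r,k-1},\qquad\rho_{l,k}\le C\rho_0 .
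\]
If $\sigma=0$ and $C\max_l\rho_{l,k-1}<x_{\min}$, all nodes hold $\x$ from iteration $k$ on.
\end{lemma}

\begin{IEEEproof}
For a fixed $F$, $\mathbb P(\|\A_F\|>1+\sqrt{3s/M}+t)\le e^{-Mt^2/2}$ \cite{DS}. There are at most $e^{7m}$ pairs of a node and a set $F$, so a large constant $t$ gives the upper bound. For a fixed unit vector $\z$, $\mathbb P(\|\A\z\|\le2t)\le(4et^2)^{M/2}$, which is at most $e^{-4m}$ for a small constant $t$. The $s$-sparse unit vectors have a $(t/C)$-net of size at most $e^{3m}$. This gives the lower bound.

Since $|\T\setminus\tilde\T|=|\tilde\T\setminus\T|$, we have $\|\bu_{\T\setminus\tilde\T}\|\le\|\bu_{\tilde\T\setminus\T}\|$. Hence $\|\x_{\tilde\T^c}\|\le2\|(\bu-\x)_{\T\cup\tilde\T}\|\le C\rho$. The identity $(\tilde\x-\x)_{\tilde\T}=\A_{\tilde\T}^\dag(\A\x_{\tilde\T^c}+\e)$ now gives the first inequality. The second follows from $\|\x-\hat\x\|\le2\|\x-\check\x\|$, and the third from $\|\tilde\x\|\le C\|\y\|$. Finally, if $\|\x-\tilde\x\|<x_{\min}$, then $\tilde\T$ contains every nonzero entry of $\x$, and noiseless least squares is exact.
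\end{IEEEproof}

We work on this event from now on. If $J$ is $\Delta$-admissible, the definition and the Cauchy--Schwarz and arithmetic--geometric mean inequalities give
\begin{equation}\label{eq:basic}
\|\x_{J^c}\|\le\rho/\alpha+\Delta,\qquad |\eta|\,\rho\le\tfrac12\sqrt{\phi\,(\|\x_{J^c}\|^2+\sigma^2)} .
\end{equation}
Consequently,
\begin{equation}\label{eq:basic2}
\|\bpsi(J)\|\le C(\rho+\Delta),\qquad\|\bpsi(J)_{\T^c}\|\le C(\|\bd_{\T^c}\|+\Delta).
\end{equation}
The \emph{default set} $J=\{j:|x_j|>\theta\}$ is $0$-admissible and satisfies $\|\x-\tilde\x-\bpsi(J)\|\le C\rho$.

Next we define the finer property that most nodes have. Let $Q\subseteq\{1,\dots,N\}$ be nonempty, and let $\bP$ be the orthogonal projection onto the range of $\A_{Q^+}$. A node is \emph{$\delta$-typical for $Q$} if the following hold.
\begin{enumerate}
\item[(T1)] $\|\A_{Q^+}^\top\A_{Q^+}-\I\|\le\delta$.
\item[(T2)] For every $F$ disjoint from $Q^+$ with $1\le|F|\le s$, all orthonormal $\bv,\bv'$ in the range of $\bP$, and every unit $\z$,
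\[
\|\A_F^\top\bv\|^2+\|\A_F^\top\bv'\|^2+\big(\|(\I-\bP)\A_F\z\|-1\big)^2\le\frac{|F|}{\alpha^2s}+\delta .
\]
\item[(T3)] For every unit $\bv$ in the range of $\bP$, at least $2s$ indices $j\notin Q^+$ have $\langle\ba_j,\bv\rangle\ge(1-\delta)/(\alpha\sqrt s)$.
\end{enumerate}
The point of (T2) is that its three terms share one bound. The false columns selected by a node will exhaust this bound in the first term, so the other two terms must be small.

\begin{lemma}\label{lem:typ}
For $\delta\in(0,1)$ there is $c=c(\delta,\alpha_0)>0$ with the following property. For each fixed $B$ and all large $N/s$, a given node fails to be $\delta$-typical for a given $Q$ with $|Q|\le Bs$ with probability at most $e^{-cm}$.
\end{lemma}

\begin{IEEEproof}
Since $|Q^+|/M\to0$, Gaussian singular value bounds \cite{DS} show that (T1) fails with probability at most $2e^{-M\delta^2/32}$. Now condition on $\A_{Q^+}$.

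For fixed $F$, let $f$ be the square root of the maximum of the left side of (T2). It is a $1$-Lipschitz function of $\A_F$ in the Frobenius norm, because $\bv$, $\bv'$ and the range of $\I-\bP$ are mutually orthogonal. The singular value bounds for $\bP\A_F$ and $(\I-\bP)\A_F$ give $\mathbb Ef=o(1)$, uniformly in $F$. By Gaussian concentration,
\[
\mathbb P\Big(f^2>\frac{|F|}{\alpha^2s}+\delta\Big)\le\exp\Big(-\frac M2\Big(\frac{|F|}{\alpha^2s}+\frac\delta2\Big)\Big)=\Big(\frac sN\Big)^{|F|}e^{-M\delta/4}.
\]
The sum over $F$ is at most $(1+s/N)^Ne^{-M\delta/4}\le e^{s-M\delta/4}$.

For (T3), the $n=N-|Q|$ vectors $\bP\ba_j$ are i.i.d.\ Gaussian in dimension $|Q|+1$. Each half-space in (T3) has probability
\[
p=\mathbb P\big(\mathcal N(0,1)\ge(1-\delta)\sqrt{2\log(N/s)}\big)\ge(s/N)^{1-\delta}.
\]
We use the relative Vapnik--Chervonenkis inequality \cite{AST}. For a class of sets of probability $p$ with growth function $\Pi$, it states that some set receives fewer than $np/2$ of $n$ samples with probability at most $4\Pi(2n)e^{-np/16}$. Half-spaces here have VC dimension at most $|Q|+2$, so $\log\Pi(2n)=O_B(m)$. Since $np\ge\frac12s(N/s)^\delta$, we have $np/m\to\infty$. Thus (T3) fails with probability at most $e^{-m}$.
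\end{IEEEproof}

The next lemma says that each support can overfit only boundedly many nodes.

\begin{lemma}\label{lem:few}
For $\delta\in(0,1)$ there are $\zeta(\delta)>0$ and $K=K(\delta)$ such that, for each fixed $B$, the following holds w.h.p. For every $t\ge1$ and every family of $t$ sets of size $s$, fewer than $Kt$ nodes fail to be $\delta$-typical for some set $Q$ formed as the union of between $1$ and $B$ members and at most $\zeta(\delta)s$ further indices.
\end{lemma}

\begin{IEEEproof}
Take $c$ from Lemma~\ref{lem:typ}, $\zeta=\min(1,c/4)$ and $K=\lceil8/c\rceil$. We may assume $Kt\le L$. A family produces at most $(L+1)^Be^{s+\zeta m}$ sets $Q$. So a given node fails for a given family with probability at most $e^{-cm/2}$. The nodes are independent, and there are at most $e^{2mt}$ families. The total failure probability is at most $\sum_{t\ge1}(e^{2m}L^Ke^{-cKm/2})^t\to0$.
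\end{IEEEproof}

A typical node performs the ideal step.

\begin{lemma}\label{lem:local}
Let $\delta$ be sufficiently small. Suppose that a node is $\delta$-typical for $Q\supseteq\T$, that $\rho>0$, and that $\|\hat\x_{Q^c}\|\le\delta\rho$. Then $J=\tilde\T\cap Q$ is $C\sqrt\delta\rho$-admissible, and
\[
\|(\x-\tilde\x)_Q-\bpsi(J)\|\le C\sqrt\delta\,\rho .
\]
\end{lemma}

\begin{IEEEproof}
Rescale so that $\rho=1$. Put $\w=\bd^+_{Q^+}$ and $\bv=\A\w/\|\A\w\|$. By (T1) and Lemma~\ref{lem:crude}, $\|\A\bd^+-\bv\|=O(\delta)$. For every $F$ disjoint from $Q^+$ with $|F|\le s$, it follows that
\begin{equation}\label{eq:u}
\|(\bu-\x)_Q\|=O(\delta),\qquad\|\bu_F-\A_F^\top\bv\|=O(\delta).
\end{equation}

\emph{Selection.} Let $\tau=\min_{j\in\tilde\T}|u_j|$. At least $s$ of the indices in (T3) are not selected, so they have $|u_j|\le\tau$. By \eqref{eq:u},
\begin{equation}\label{eq:tau}
\sqrt s\,(\theta-\tau)_+=O(\delta).
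\end{equation}
Together with \eqref{eq:u}, this gives $\sum_{j\in J}(\theta-|x_j|)_+^2=O(\delta^2)$.

Let $n$ be the number of $j\notin J$ with $|x_j|>\theta$. These indices lie in $\T\setminus\tilde\T$, so there is a set $Y\subseteq\tilde\T\setminus\T$ of size $n$. By \eqref{eq:u} and (T2),
\[
\sqrt n\,\tau\le\|\bu_{Y\cap Q}\|+\|\bu_{Y\setminus Q}\|\le\sqrt n\,\theta+O(\sqrt\delta).
\]
Unselected indices have $|u_j|\le\tau$. Therefore
\[
\Big(\sum_{j\notin J}(|x_j|-\theta)_+^2\Big)^{1/2}\le\sqrt n\,(\tau-\theta)_++O(\delta)=O(\sqrt\delta).
\]
This proves admissibility. In particular, $\|\x_{J^c}\|=O(1)$.

\emph{The false columns.} Let $F=\tilde\T\setminus Q$ and $\bb=\A_F^\top\bv$, so that $\phi=|F|\theta^2$. By \eqref{eq:u} and \eqref{eq:tau}, $\|\bb\|\ge\sqrt\phi-O(\delta)$. Now (T2) forces
\[
\|\bb\|^2=\phi+O(\delta),\qquad\|\bP\A_F-\bv\bb^\top\|=O(\sqrt\delta),\qquad\|\A_F^\top(\I-\bP)\A_F-\I\|=O(\sqrt\delta).
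\]
Also $\|\A_{Q^+}^\top\bv-\w\|=O(\delta)$. So the Gram matrix of $\A_{Q^+\cup F}$ is within $O(\sqrt\delta)$ of $\boldsymbol\Theta^\top\boldsymbol\Theta$, where
\[
\boldsymbol\Theta=\begin{pmatrix}\I&\w\bb^\top\\ \mathbf 0&\I\end{pmatrix},\qquad\|\boldsymbol\Theta\|,\ \|\boldsymbol\Theta^{-1}\|=O(1).
\]
If $F$ is empty, this is just (T1).

\emph{Least squares.} Put $Z=Q^+\setminus J$. The vector $\x^+-\tilde\x$ minimizes $\|\A\z\|^2$ over vectors on $Q^+\cup F$ with $\z_Z=\x^+_Z$. For a Gram matrix $\mathbf G$, the free part of this minimizer is $-\mathbf G_{\tilde\T\tilde\T}^{-1}\mathbf G_{\tilde\T Z}\x_Z^+$. Since $\|\x_Z^+\|=O(1)$, it changes by $O(\sqrt\delta)$ if we minimize instead
\[
\|\boldsymbol\Theta\z\|^2=\|\z_J-t\w_J\|^2+\|\x_Z^+-t\w_Z\|^2+\|\z_F\|^2,\qquad t=-\langle\bb,\z_F\rangle .
\]
The minimum has $\z_J=t\w_J$, $\z_F$ parallel to $\bb$, and
\[
t=\frac{\|\bb\|^2\langle\x_Z^+,\w_Z\rangle}{1+\|\bb\|^2\|\w_Z\|^2}=\eta+O(\delta).
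\]
Since $\w_J=\bd_J$, the lemma follows.
\end{IEEEproof}

We now combine the local steps.

\begin{lemma}\label{lem:exchange}
For every $\epsilon>0$ there is $\zeta\in(0,1)$ such that w.h.p.\ the following holds for all $\x,l,k$ and $E>0$. If $\rho_{r,k-1}\le E$ and $\|(\hat\x_{r,k-1})_{\T^c}\|_1\le\zeta\sqrt sE$ for all $r$, then there are $\epsilon E$-admissible sets $J_r$ with
\begin{equation}\label{eq:exchange}
\sum_rh_{lr}\big\|(\x-\tilde\x_{r,k}-\bpsi_r(J_r))_{\T\cup\hat\T_{l,k}}\big\|\le\epsilon E .
\end{equation}
In particular, $\Delta_{l,k}\le\epsilon E$.
\end{lemma}

\begin{IEEEproof}
Take $\delta$ small and $\zeta=\min(\zeta(\delta),\delta^4)$. Form $Q_r$ by adding to $\T\cup\hat\T_{l,k}$ the indices outside $\T$ where $\hat\x_{r,k-1}$ has magnitude above $E/\sqrt s$. There are at most $\zeta s$ of these, and $\|(\hat\x_{r,k-1})_{Q_r^c}\|\le\sqrt\zeta E\le\delta^2E$. By Lemma~\ref{lem:few}, all but $2K$ nodes $r$ are $\delta$-typical for $Q_r$. Apply Lemma~\ref{lem:local} to those among them with $\rho_{r,k-1}\ge\delta E$. Use the default set at all other nodes. The left side of \eqref{eq:exchange} is then at most $C(\sqrt\delta+Kh)E$, and $h\to0$.
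\end{IEEEproof}

\begin{lemma}\label{lem:prune}
If \eqref{eq:law} holds and $\z=\sum_rh_{lr}\bpsi_r(J_r)$, then
\[
\|(\bd_{l,k})_{\T^c}\|\le\|\z_{\T^c}\|+\Delta,\qquad\|(\bd_{l,k}-\z)_\T\|\le\|\z_{\T^c}\|+2\Delta .
\]
\end{lemma}

\begin{IEEEproof}
We have $\bd_{\T^c}=-\check\x_{\hat\T\setminus\T}$ and $\bd_\T=(\x-\check\x)_\T+\check\x_{\T\setminus\hat\T}$. Also $\|\check\x_{\T\setminus\hat\T}\|\le\|\check\x_{\hat\T\setminus\T}\|\le\|\z_{\T^c}\|+\Delta$.
\end{IEEEproof}

The last lemma of this subsection turns a small error into exact recovery, for signals with few small entries.

\begin{lemma}\label{lem:final}
Let $\sigma=0$. There is $\zeta_0>0$ such that w.h.p.\ the following holds for all $\x$, $k$ and $t>0$. If at most $\zeta_0s$ indices of $\T$ have $|x_j|\le t/\sqrt s$, and $E=\max_l\|\bd_{l,k}\|\le\zeta_0t$, then all nodes reach $\x$ in finitely many iterations.
\end{lemma}

\begin{IEEEproof}
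Fix a small $\epsilon$, and then a much smaller $\zeta_0$. We have $|\hat\T_{r,k}\setminus\T|=|\T\setminus\hat\T_{r,k}|\le\zeta_0s+sE^2/t^2\le2\zeta_0s$. So $\|(\hat\x_{r,k})_{\T^c}\|_1\le\sqrt{2\zeta_0s}\,E$, and Lemma~\ref{lem:exchange} applies to the next iteration. Since $2\theta\le t/\sqrt s$, at most $\zeta_0s$ indices of $\T$ have $|x_j|\le2\theta$. The others satisfy $|x_j|\le2(|x_j|-\theta)$. Hence $\|\x_{J_r^c}\|\le C(\sqrt{\zeta_0}+\epsilon)E$. By \eqref{eq:basic} and Lemma~\ref{lem:prune},
\[
\max_l\|\bd_{l,k+1}\|\le C(\sqrt{\zeta_0}+\epsilon)E\le E/2 .
\]
Repeat this step and conclude with Lemma~\ref{lem:crude}.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:rec}}

For (a), take $E=C\rho_0$ from Lemma~\ref{lem:crude}. Suppose that $\max_r\|(\hat\x_{r,k-1})_{\T^c}\|=o(E)$ in probability, uniformly in $\x$. This is true for $k=1$. The estimates are $s$-sparse, so Lemma~\ref{lem:exchange} applies with every fixed $\epsilon$ and gives $\max_l\Delta_{l,k}=o(E)$. By \eqref{eq:basic2} and Lemma~\ref{lem:prune}, $\max_l\|(\hat\x_{l,k})_{\T^c}\|=o(E)$. Induction up to $k_0$ proves (a).

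For (b), the false entries may dominate the current error, so we need another argument. We show that they are essentially covered by the supports of a small sample of nodes. Put $\bar\rho_{r,k}=(\sum_qh_{rq}\rho_{q,k}^2)^{1/2}$. Double stochasticity gives $\sum_r\bar\rho_{r,k}^2=\sum_q\rho_{q,k}^2$.

\begin{lemma}\label{lem:sample}
Let $\bH$ be doubly stochastic. For all $\x$ and all integers $k,B\ge1$, there are sets of nodes $W$ and $W_r\subseteq W$, with $|W_r|\le B^2$, such that
\[
\rho_{q,k-1}\ge\frac{\bar\rho_{r,k-1}}{\sqrt B}\ \ (q\in W_r),\qquad
\sum_{q\in W}\rho_{q,k-1}^2\le3Bh\sum_q\rho_{q,k-1}^2,\qquad
\sum_rp_r^2\le\frac CB\sum_q\rho_{q,k-1}^2 .
\]
Here $Q_r=\T\cup\bigcup_{q\in W_r}\tilde\T_{q,k}$ and $p_r=\|(\sum_qh_{rq}|\tilde\x_{q,k}|)_{Q_r^c}\|$, with entrywise absolute values.
\end{lemma}

\begin{IEEEproof}
Call $q$ \emph{eligible} for $r$ if it satisfies the first inequality. Draw independent uniform variables $\xi_q\in[0,1]$. Let $W=\{q:\xi_q\le Bh\}$, and let $W_r$ consist of the eligible $q$ with $\xi_q\le Bh_{rq}$. If $|W_r|>B^2$, replace $W_r$ by the empty set. This happens with probability at most $1/B$.

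By Lemma~\ref{lem:crude}, ineligible nodes contribute at most $C\bar\rho_{r,k-1}/\sqrt B$ to $p_r$. For $j\notin\T$, let $\pi_j$ be the sum of $h_{rq}$ over eligible $q$ with $j\in\tilde\T_{q,k}$. Then $\mathbb P(j\notin Q_r)\le e^{-B\pi_j}+1/B$. By Cauchy--Schwarz, the squared contribution of eligible nodes to coordinate $j$ is at most $\pi_j\sum_qh_{rq}(\tilde\x_{q,k})_j^2$. Since $\pi_j(e^{-B\pi_j}+1/B)\le2/B$, we obtain $\mathbb Ep_r^2\le C\bar\rho_{r,k-1}^2/B$. By Markov's inequality, each of the last two inequalities of the lemma fails with probability at most $1/3$. So some outcome satisfies both.
\end{IEEEproof}

Fix a small $\delta$ and $B=\lceil\delta^{-3}\rceil$. Work on the event of Lemma~\ref{lem:few} for unions of up to $2B^2+1$ sets. The rest of the proof is deterministic. Fix $\x$ and $k\ge2$, and write $\rho_r=\rho_{r,k-1}$ and $R^2=\sum_q\rho_{q,k-2}^2$. Lemma~\ref{lem:crude} gives $\rho_r\le C\bar\rho_{r,k-2}$, so
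\[
\sum_r\rho_r^2\le CR^2,\qquad\max_r\rho_r^2\le ChR^2 .
\]
Apply Lemma~\ref{lem:sample} at iteration $k-1$ to get $W,W_r,Q_r,p_r$. Apply it at iteration $k$ to get $W',W_l',Q_l',p_l'$.

Put $\nu=\delta^{1/4}/(C\sqrt B)$, with $C$ large enough. For $t\ge0$, let the family $\mathcal F(t)$ consist of $\T$ and the sets
\[
\tilde\T_{q,k-1}\quad(q\in W,\ \rho_{q,k-2}\ge\nu t),\qquad\qquad\tilde\T_{q,k}\quad(q\in W',\ \rho_{q,k-1}\ge\nu t).
\]
Call node $r$ \emph{bad} if it is not $\delta$-typical for some union of at most $2B^2+1$ members of $\mathcal F(\rho_r)$. The families shrink as $t$ grows, so at most $K|\mathcal F(t)|$ bad nodes have $\rho_r\ge t$. Integrating against $2t\,dt$ over $[0,\max_r\rho_r]$ gives
\begin{equation}\label{eq:bad}
\sum_{r\text{ bad}}\rho_r^2\le K\max_r\rho_r^2+\frac K{\nu^2}\Big(\sum_{q\in W}\rho_{q,k-2}^2+\sum_{q\in W'}\rho_{q,k-1}^2\Big)\le C_\delta hR^2 .
\end{equation}

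Call the pair $(l,r)$ \emph{regular} if $r$ is not bad, $0<\rho_r\le\delta^{-1/4}\bar\rho_{l,k-1}$, and $p_r\le\delta\rho_r$. For such a pair, every $q\in W_r$ has $\rho_{q,k-2}\ge\nu\rho_r$, and every $q\in W_l'$ has $\rho_{q,k-1}\ge\nu\rho_r$. So $r$ is $\delta$-typical for $Q=Q_r\cup Q_l'$. Also $\|(\hat\x_{r,k-1})_{Q^c}\|\le p_r\le\delta\rho_r$. Thus Lemma~\ref{lem:local} applies, with error at most $C\delta^{1/4}\bar\rho_{l,k-1}$. The parts of the $\tilde\x_{r,k}$ outside these sets $Q$ have a weighted sum of norm at most $p_l'$. Using default sets for the irregular pairs, we get
\[
\Delta_{l,k}\le p_l'+C\delta^{1/4}\bar\rho_{l,k-1}+C\sum_{r:\,(l,r)\text{ irregular}}h_{lr}\rho_r .
\]
Terms with $\rho_r>\delta^{-1/4}\bar\rho_{l,k-1}$ contribute at most $\delta^{1/4}\bar\rho_{l,k-1}$ to the last sum. In each remaining nonzero term, $r$ is bad or $\rho_r<p_r/\delta$. Square, sum over $l$, and use $\|\bH\|\le1$ and \eqref{eq:bad}:
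\[
\sum_l\Delta_{l,k}^2\le C\Big(\frac1B+\sqrt\delta+\frac1{\delta^2B}+C_\delta h\Big)R^2 .
\]
Choose $\delta$ small and let $h\to0$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:sharp}}

Part (b) is the case of Theorem~\ref{thm:cascade} in which $w_{l,k}=1$ for all $l$ and $k$. For (a), we construct a norm in which the ideal step contracts. Define
\[
\|\z_\T\|_*=\min_{\z_\T=\z'+\z''}\big(\sqrt s\|\z'\|_\infty+4\|\z''\|\big),\qquad V(\z)=\|\z_\T\|_*+12\|\z_{\T^c}\| ,
\]
where $\z'$ and $\z''$ are supported on $\T$. Then $\|\z\|\le V(\z)\le16\|\z\|$ and $V(\x)\le4\|\x\|$. Put $c=\max\{3/4,(1+\epsilon/2)^{-1/2}\}$, so that $1/\alpha_r\le c<1$.

Consider a node with error $\bd$ and a $\Delta$-admissible set $J$. Take an optimal decomposition $\bd_\T=\z'+\z''$. Put $n_1=\sqrt s\|\z'\|_\infty$, $n_2=\|\z''\|$ and $n_3=\|\bd_{\T^c}\|$. Then $\rho\le n_1+n_2+n_3+\sigma$.

By \eqref{eq:basic}, $|\eta|\rho\le(\rho+\Delta+\sigma)/2$. Clip $\eta$ to $[-\frac12,\frac12]$ and the entries of $\x_{J^c}$ to $[-\theta,\theta]$. This changes $\bpsi=\bpsi(J)$ by $O(\Delta+\sigma)$. The vectors $\x_{J^c}$ and $\eta\z'_J$ have disjoint supports, so
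\begin{align*}
\|\bpsi_\T\|_*+16\|\bpsi_{\T^c}\|&\le\max\{\rho/\alpha,\ n_1/2\}+2n_2+8n_3+C(\Delta+\sigma)\\
&\le cn_1+3n_2+9n_3+C(\Delta+\sigma)\ \le\ cV(\bd)+C(\Delta+\sigma).
\end{align*}
Lemma~\ref{lem:prune} gives $V(\bd_{l,k})\le\|\z_\T\|_*+16\|\z_{\T^c}\|+20\Delta_{l,k}$ for $\z=\sum_rh_{lr}\bpsi_r(J_r)$. Therefore
\begin{equation}\label{eq:contract}
V(\bd_{l,k})\le c\sum_rh_{lr}V(\bd_{r,k-1})+C(\Delta_{l,k}+\sigma).
\end{equation}

Let $\bH$ be doubly stochastic, and let $V_k$ be the root mean square of the $V(\bd_{l,k})$, with $V_{-1}=V_0$. By \eqref{eq:contract} and Theorem~\ref{thm:rec}, for any fixed $\epsilon'>0$, w.h.p.
\[
V_k\le cV_{k-1}+\epsilon'V_{k-2}+C\sigma\quad\text{for all }\x\text{ and }k\ge1 .
\]
Take $c_\epsilon=(1+c)/2$ and $\epsilon'$ small. Induction gives $V_k\le4c_\epsilon^k\|\x\|+C_\epsilon\sigma$. Since $\max_l\|\bd_{l,k}\|\le\sqrt LV_k$, exact recovery follows from Lemma~\ref{lem:crude}. For right stochastic $\bH$, take the maximum over $l$ in \eqref{eq:contract} and use Theorem~\ref{thm:rec}(a). \hfill$\blacksquare$

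\subsection{Proof of Theorem~\ref{thm:se}}

We have $G(t_0)\le D_0$. If $G(t_k)\le D_k$, then $0\le\eta_k\le1/(1+\alpha^2)$ and $G(t_k)\le D_{k+1}\le D_k$. Hence $t_{k+1}\le t_k$ and $G(t_{k+1})\le D_{k+1}$. So both sequences decrease, and \eqref{eq:se} shows that their limits satisfy $D_\infty=G(t_\infty)$. If $\alpha^2t^2=G(t)+\sigma^2$, then $D_k\ge G(t)$ implies $t_k\ge t$ and $D_{k+1}\ge G(t)$. Thus $t_\infty=t_*$. If $\alpha^2<\kappa$, the intermediate value theorem gives $G(t_*)>0$. If $\sigma=0$ and $\alpha^2>\kappa$, then $t_*=0$.

Put $J_k^*=\{j:\sqrt s|x_j|>t_k\}$, and define
\[
\bd_0^*=\x,\qquad\bd_{k+1}^*=\x_{(J_k^*)^c}+\eta_k(\bd_k^*)_{J_k^*}.
\]
The sets $J_k^*$ increase. So $\bd_k^*$ agrees with $\x$ outside $J_k^*$, and $|\bd_k^*|\le|\x|$ entrywise. Since $\|\x_{(J_k^*)^c}\|^2\to G(t_k)$, we get $\|\bd_k^*\|^2\to D_k$.

We show by induction that $\max_l\|\bd_{l,k}-\bd_k^*\|\to0$ in probability. Assume this for $k$. Then $\sqrt s\theta\to t_k$ uniformly over the nodes, and Theorem~\ref{thm:rec}(a) provides $o(1)$-admissible sets $J_r$ for iteration $k+1$.

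If $t_k=0$, then $\bd_{k+1}^*$ tends to zero, and so does $\bpsi_r(J_r)$ by \eqref{eq:basic2}. Let $t_k>0$. For each small fixed $\beta>0$, admissibility shows that only $o(s)$ indices of $J_r\triangle J_k^*$ have $|\sqrt s|x_j|-t_k|>\beta$. Since $X$ has no atom at $t_k$, it follows that $|J_r\triangle J_k^*|=o(s)$. Admissibility then also gives $\|\x_{J_r\triangle J_k^*}\|\to0$. Substituting in \eqref{eq:psi} yields $\phi\to\phi_k$, $\eta\to\eta_k$ and $\|\bpsi_r(J_r)-\bd_{k+1}^*\|\to0$. In both cases Lemma~\ref{lem:prune} completes the induction.

For exact recovery, choose $t>0$ with $\mathbb P(X\le t)<\zeta_0$. Choose a fixed $k$ with $\sqrt{D_k}<\zeta_0t$, and apply Lemma~\ref{lem:final}. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:cascade}}

In this proof constants may also depend on $\gamma$ and $\sigma$. Fix a small $\beta>0$ and a large $\Lambda\ge1$ such that
\begin{equation}\label{eq:choice}
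\Big(1+\frac1\Lambda\Big)\Big(\frac1{1+\alpha_0^2}+\beta\,\frac{1+\sigma^2}{\alpha_0^2}\Big)<1 ,
\end{equation}
and put $\|\z\|_\Lambda=\|\z_\T\|+\Lambda\|\z_{\T^c}\|$. Let $\omega>0$ be any sufficiently small constant. Take $\zeta$ from Lemma~\ref{lem:exchange} with $\epsilon=\omega^2$. We work on the event of that lemma and on the event of Lemma~\ref{lem:few} with $\delta=\zeta^2$ and $B=2$. We prove by induction on $k$ that, for all $l$,
\begin{equation}\label{eq:inv}
\|\bd_{l,k}-w_{l,k}\x\|_\Lambda\le\omega(w_{l,k}+\beta),\qquad\|(\hat\x_{l,k})_{\T^c}\|_1\le\zeta\sqrt s .
\end{equation}
Both bounds hold for $k=0$. Assume them for $k$ and fix $l$. Lemma~\ref{lem:exchange}, with $E=C\rho_0$, gives $O(\omega^2)$-admissible sets $J_r$ for iteration $k+1$. Write $\bpsi_r=\bpsi_r(J_r)$.

\emph{The first bound.} If $r\notin\U_{k+1}$, the margin condition gives $\sqrt s\theta\le1-\gamma/2$. So $|\T\setminus J_r|=O(\omega^4s)$ and $\phi=O(\omega^4)$. By \eqref{eq:basic}, $\|\bpsi_r\|=O(\omega^2)$.

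If $r\in\U_{k+1}$, then $\sqrt s\theta\ge1+\gamma/2$. So $|J_r|=O(\omega^4s)$ and $\|\x_{J_r}\|=O(\omega^2)$. With $w=w_{r,k}\le1$ we have $w^2+\sigma^2\ge\alpha_0^2$, and
\[
\eta=\frac{w+\sigma^2}{(1+\alpha_r^2)(w^2+\sigma^2)}+O(\omega),\qquad
|\eta|(w+\beta)\le\frac1{1+\alpha_0^2}+\beta\,\frac{1+\sigma^2}{\alpha_0^2}+O(\omega).
\]
Now $\bpsi_r-\x=(\eta w-1)\x_{J_r}+\eta(\bd_{r,k}-w\x)_{J_r}$. By \eqref{eq:choice} and \eqref{eq:inv}, $(1+1/\Lambda)\|\bpsi_r-\x\|_\Lambda\le\omega$. Averaging over $r$ and applying Lemma~\ref{lem:prune}, we obtain
\[
\|\bd_{l,k+1}-w_{l,k+1}\x\|_\Lambda\le\omega w_{l,k+1}+O(\omega^2)\le\omega(w_{l,k+1}+\beta).
\]

\emph{The second bound.} Let $Q=\T\cup\hat\T_{l,k+1}$. In both cases above $\|(\bpsi_r)_{\T^c}\|=O(\omega)$, so \eqref{eq:exchange} gives
\begin{equation}\label{eq:l2}
\sum_rh_{lr}\|(\tilde\x_{r,k+1})_{Q\setminus\T}\|=O(\omega).
\end{equation}
All but $2K$ nodes are $\zeta^2$-typical for $Q$. Consider such a node $r$, and put $\z=(\hat\x_{r,k})_{Q^c}$ and $\vartheta=1/(\alpha_r\sqrt s)$. Let $\bv$ be a unit vector in the range of $\bP$. Apply (T2) to the indices in the support of $\z$ with $|\langle\ba_j,\bv\rangle|>\vartheta$. Over these indices, $\sum_j(|\langle\ba_j,\bv\rangle|-\vartheta)^2\le\zeta^2$. Hence
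\[
|\langle\bv,\A\z\rangle|\le\vartheta\|\z\|_1+\zeta\|\z\|=O(\zeta).
\]
So $\|\bP\A\z\|=O(\zeta)$, and (T1) gives $\|(\bu_{r,k+1}-\x)_Q\|=O(\zeta)$.

Pair each selected index $i\in Q\setminus\T$ with a distinct unselected index $j\in\T$. Since $|u_i|\ge|u_j|$, we have $|u_i-x_i|+|u_j-x_j|\ge1/\sqrt s$. Thus node $r$ selects only $O(\zeta^2s)$ indices of $Q\setminus\T$. By Cauchy--Schwarz and \eqref{eq:l2},
\[
\|(\hat\x_{l,k+1})_{\T^c}\|_1\le\sum_rh_{lr}\|(\tilde\x_{r,k+1})_{Q\setminus\T}\|_1\le C(\zeta\omega+Kh)\sqrt s\le\zeta\sqrt s .
\]
The last step holds because $C$ does not depend on $\zeta$ or $\omega$, and $h\to0$. This proves \eqref{eq:inv}. Since $\omega$ is arbitrarily small, the first assertion follows.

\emph{Exact recovery.} Let $\sigma=0$. The rule \eqref{eq:cascade} is monotone, so the sets $\U_k$ decrease. Their limit is the largest set $\U$ in which every node violates \eqref{eq:cut}. If it is empty, then eventually all $w_{l,k}=0$, and Lemma~\ref{lem:final} applies with $t=1/2$. Otherwise its nodes have error at least $\alpha_0-o(1)$ at all times. \hfill$\blacksquare$

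\subsection{Proof of Corollary~\ref{cor}}

Let $k_l$ be the last $k$ with $l\in\U_k$. Then $\alpha_l\ge\sum_{r:\,k_r\ge k_l}h_{lr}$. Summing over $l$ counts each pair of nodes in at least one direction. By symmetry, $\sum_l\alpha_l\ge L/2$. Hence $\frac1L\sum_l\alpha_l^2\ge\frac14$, which is the claimed bound.

For sharpness, arrange $n\ge3$ groups of equal, growing size in a cycle. Let each node average uniformly over the two adjacent groups. Give one group $\alpha_l\approx2$ and the others $\alpha_l\approx\frac12+\beta$, with $0<\beta<\frac12$. All $w_{l,k}$ lie in $\{0,\frac12,1\}$, so \eqref{eq:margin} holds and the cascade reaches every group. If each node averages only over the preceding group, the same is true with $\alpha_l\approx\beta$ outside the first group. Now take $n$ large and $\beta$ small. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:sep}}

\emph{Part (a).} Put $n=s-1$ and $\phi=n/(\alpha^2s)$, so that $\phi\in(\phi_*,1)$ for large $s$. For $\chi>0$ define
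\[
r_1=\frac1{1+\chi^2},\qquad r_2=1-\frac{\phi r_1}{1+\phi}.
\]
At $\chi=\phi$, the inequality $\phi^4+\phi>1$ gives $r_1<\phi$ and $r_2<\phi$. So we can fix $\chi\in(0.7,\phi)$ with
\begin{equation}\label{eq:chi}
r_1<\phi,\qquad\max\{r_2,\sqrt{\phi r_2}\}<\chi .
\end{equation}
Define $\beta>0$ by $1+\beta^2=\phi/\chi^2$, and note that $\beta^2>\alpha^2-1$. Let $x_1=\beta$ and $x_2=\dots=x_s=1/\sqrt n$. Then $\y=\beta\ba_1+\y'$, where $\y'=n^{-1/2}\sum_{j=2}^s\ba_j$.

We expose the true columns first, and expose false columns when they are selected. Let $\bv$ be a unit vector determined by the exposed columns. Suppose first that the remaining columns are independent Gaussians. Their $n$ largest absolute correlations with $\bv$ tend to $1/(\alpha\sqrt s)=\sqrt{\phi/n}$. The components of these $n$ columns orthogonal to $\bv$ are independent of the selection. They are therefore asymptotically orthonormal, and asymptotically orthogonal to the boundedly many exposed columns.

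In fact the remaining columns are conditioned on not having been selected earlier. Each earlier selection excludes, for each column, a set of probability $O_{\mathbb P}(1/N)$, since its cutoff is an order statistic of fixed rank. So during the first three iterations the conditioning event has probability bounded away from zero, in probability. The limits just stated are thus unchanged.

We may therefore compute with the limiting Gram matrix, in which the columns within each block are symmetric. After changes of sign, the sum of a new false block divided by $\sqrt n$ is $\sqrt\phi\,\bv+\mathbf g$. Here $\bv$ is the normalized residual and $\mathbf g$ is a new orthogonal unit vector. Call $\sqrt n|u_j|$ the score of index $j$. Index $1$ will have score at least $\sqrt n\beta/2$, and all other scores will be below $2$. So index $1$ is always selected when $s$ is large.

\emph{Iteration 1.} The other true indices score $1$, and the best false indices score $\phi/\chi>1$. A false block $F_1$ is selected. Its normalized sum is $\bb_1=\chi\y+\mathbf g_1$. Least squares gives coefficient $\beta r_1$ to $\ba_1$ and $\chi r_1$ to $\bb_1$. The residual $\bv_1$ has $\|\bv_1\|^2=\langle\y',\bv_1\rangle=r_1$.

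\emph{Iteration 2.} The block $F_1$ scores $\chi r_1$, the true indices score $r_1$, and the best new indices score $\sqrt{\phi r_1}$. By \eqref{eq:chi}, a new block $F_2$ is selected, with $\bb_2=\sqrt{\phi/r_1}\,\bv_1+\mathbf g_2$. This vector is orthogonal to $\ba_1$ and $\bb_1$. Its coefficient is $c_2=\sqrt{\phi r_1}/(1+\phi)\le\frac12$, and that of $\ba_1$ is $\beta$. The residual $\bv_2=\y'-c_2\bb_2$ has $\|\bv_2\|^2=\langle\y',\bv_2\rangle=r_2$.

\emph{Iteration 3.} The block $F_1$ scores $\langle\bb_1,\bv_2\rangle=\chi$. The competing scores are $c_2$ for $F_2$, $r_2$ for the true indices, and at most $\sqrt{\phi r_2}$ for new indices. By \eqref{eq:chi}, $F_1$ is selected again. An HTP iterate is determined by its support, so HTP alternates forever between $\{1\}\cup F_1$ and $\{1\}\cup F_2$.

On the complete network, DiHaT is HTP with step size $1/L\le\frac12$ for the Gaussian matrix $L^{-1/2}\sum_l\A_l$. Its first iteration is as above. In the second, $F_1$ scores $\chi r_1$ and its competitors score at most $\sqrt{r_1}/2<\chi r_1$. So the first iterate is a fixed point.

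\emph{Part (b).} The claim about DHTP is Theorem~\ref{thm:cascade} with $\U_1=\emptyset$. For a single node, we use a second-moment calculation familiar from sparse regression \cite{RXZ}. Here $\A$ denotes the original matrix. Let $\z$ be uniform among vectors with $2s$ nonzero entries equal to $\pm1/\sqrt s$, and write $\z=\x-\x'$ with $\x,\x'$ flat. Independently draw $\w\sim\mathcal N(\mathbf 0,(\sigma^2-\frac12)\I/M)$, and put $\e^\pm=\w\pm\A\z/2$. Then
\begin{equation}\label{eq:confuse}
\A\x+\e^-=\A\x'+\e^+,\qquad\|\x-\x'\|=\sqrt2 .
\end{equation}
Given $\z$, the rows of $\sqrt M(\A,\e^\pm/\sigma)$ are independent Gaussians with unit variances and cross-covariance $\pm\z/(2\sigma)$. A Gaussian integral shows that the likelihood ratio of $(\A,\e^\pm)$ with respect to $(\A,\e)$ has second moment
\[
\mathbb E\big(1-\langle\z,\z'\rangle/(4\sigma^2)\big)^{-M},
\]
where $\z'$ is an independent copy of $\z$. If the two supports share $i$ indices, then $\langle\z,\z'\rangle\le i/s\le2$. By $-\log(1-t)\le t/(1-t)$, the integrand is at most $(N/s)^{bi}$, where $b=\alpha_l^2/(2\sigma^2-1)$ stays bounded away from one from below. Comparing the hypergeometric law of $i$ with the binomial law bounds the second moment by
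\[
\big(1+2s(N/s)^b/N\big)^{2s}\le\exp\big(4s(s/N)^{1-b}\big)\to1 .
\]
Hence both $(\A,\e^+)$ and $(\A,\e^-)$ are within $o(1)$ of $(\A,\e)$ in total variation. Consider the set of pairs $(\A,\e)$ for which the decoder has error below $1/\sqrt2$ on all flat signals. By \eqref{eq:confuse}, it cannot contain both $(\A,\e^+)$ and $(\A,\e^-)$. Its probability is therefore at most $\frac12+o(1)$. \hfill$\blacksquare$

\end{document}
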